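# Near-Optimal Gradient Methods for Highly-Smooth Deterministic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether high-order smoothness in the lower-level variable alone makes nonconvex-strongly-convex bilevel optimization easier when gradients are exact. The assumption was introduced to control the noise of finite differences, and without noise it cannot improve the $\epsilon^{-2}$ rate. We show that it improves the dependency on the condition number $\kappa$ instead. For every order $p\ge3$ and $\epsilon\lesssim\kappa^{-1/2}$, the deterministic first-order complexity is
$$\tilde\Theta\big(\kappa^{9/4}\epsilon^{-2}+\kappa^{8/3}\epsilon^{-5/3}\big),$$
whereas the best known upper bound was $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$. For $p=2$, the complexity is $\tilde\Theta(\kappa^{9/4}\epsilon^{-2})$ once $\epsilon\le\kappa^{-2}$. If smoothness of order $p\ge3$ holds jointly in both variables, exactly the first term disappears. This closes the gap left by the recent $\Omega(\kappa^{13/6}\epsilon^{-5/3})$ lower bound.

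## 1 Introduction

Hyper-parameter tuning, meta-learning and data reweighting lead to the bilevel problem
$$\min_x\ \varphi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$
where $g$ is strongly convex in $y$ and $f$ may be nonconvex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla\varphi(x)\|\le\epsilon$.

Kwon et al. (2023) showed that gradients of $f$ and $g$ suffice for this task. Chen et al. (2026) viewed their estimator as a forward difference of $\ell_\nu(x)=\min_y\{g(x,y)+\nu f(x,y)\}$ in $\nu$. They introduced problems that are $p$th-order smooth in $y$ only, and used higher-order differences to obtain the stochastic complexity $\tilde{\mathcal O}(\epsilon^{-4-2/p})$. Pan and Yang (2026) and Wu et al. (2026) proved that this exponent is optimal.

In these works, smoothness helps because it permits a larger difference step, which amplifies the noise less. With exact gradients the step can be tiny at logarithmic cost, so that benefit vanishes. The class also contains single-level problems with merely Lipschitz gradients, so $\epsilon^{-2}$ cannot be improved. *Does smoothness in $y$ then help at all without noise?*

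In this work, we show that it does, and we determine by how much (Table 1). There are two reasons.

1. A convex function with bounded fourth derivatives has small third derivatives in its flat directions. This lowers the smoothness constant of $\varphi$ from $\kappa^3$ to $\kappa^{5/2}$.
2. Although $\nabla^2\varphi$ may be discontinuous, its rough part has size only $\kappa$. The rest varies slowly enough to allow acceleration.

| Smoothness | Previous upper bound | Previous lower bound | This paper |
|---|---|---|---|
| 1st-order | $\kappa^{7/2}\epsilon^{-2}$ | $\kappa^{5/2}\epsilon^{-2}$ | not studied |
| 2nd-order in $y$ | $\kappa^{7/2}\epsilon^{-2}$ | not studied | $\kappa^{9/4}\epsilon^{-2}$ for $\epsilon\le\kappa^{-2}$ |
| order $p\ge3$ in $y$ | $\kappa^{7/2}\epsilon^{-2}$ | not studied | $\kappa^{9/4}\epsilon^{-2}+\kappa^{8/3}\epsilon^{-5/3}$ |
| order $p\ge3$ jointly | $\kappa^{13/4}\epsilon^{-7/4}$ | $\kappa^{13/6}\epsilon^{-5/3}$ | $\kappa^{8/3}\epsilon^{-5/3}$ |

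*Table 1: Deterministic complexity, up to logarithms. Previous bounds are as reported by Chen, Ji and Zhang (2026). The last column gives matching upper and lower bounds for $\epsilon\lesssim\kappa^{-1/2}$.*

**Notations.** Norms are Euclidean or operator norms. The symbols $\mathcal O,\Omega,\lesssim,\asymp$ hide constants that depend only on $p$. A tilde also hides powers of $\log(\kappa/\epsilon)$. We write $\psi[a,b,c]$ for the second divided difference of $\psi$.

## 2 Preliminaries

### 2.1 Problem Setup

We use the class of Chen et al. (2026, Definition 2.2), with the smoothness constants and the initial gap normalized to one.

**Definition 2.1.** The class $\mathcal F_p(\kappa)$ consists of the pairs $(f,g)$, in any dimensions, such that:

1. $g(x,\cdot)$ is $1/\kappa$-strongly convex, $\varphi(0)-\inf\varphi\le1$, and $\|y^*(0)\|\le1$.
2. $f$ is $1$-Lipschitz in $y$, and $\nabla f,\nabla g,\nabla^2_{xy}g,\nabla^2_{yy}g$ are jointly $1$-Lipschitz.
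3. $\partial_y^q\nabla f$ and $\partial_y^{q+1}\nabla g$ are $1$-Lipschitz in $y$ for $q=1,\dots,p-1$.

The subclass $\mathcal J_p(\kappa)$ also requires $\nabla^qf$ and $\nabla^{q+1}g$ to be jointly $1$-Lipschitz for $q=1,\dots,p$.

An oracle call at $(x,y)$ returns the values and gradients of $f$ and $g$. We write $N_\epsilon(\mathcal F)$ for the least number of calls with which a deterministic algorithm outputs an $\epsilon$-stationary point on every instance in $\mathcal F$.

### 2.2 Comparison to Previous Works

**First-order smoothness.** The $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ bound comes from the method of Chen, Ma and Zhang (2025) with an accelerated inner loop. Chen, Ji and Zhang (2026) proved an $\Omega(\kappa^{5/2}\epsilon^{-2})$ lower bound for $p=1$. At high accuracy, our rate for $p\ge2$ lies below it.

**Joint smoothness.** Yang et al. (2023) and Chen, Ma and Zhang (2025) accelerate the outer loop when $\nabla^2\varphi$ is Lipschitz. This property fails on $\mathcal F_p$ for every $p$.

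**Single-level acceleration.** Our outer loop is a variant of the "convex until proven guilty" method of Carmon et al. (2017). We modify it to tolerate a discontinuous Hessian and inexact evaluations.

## 3 The Accelerated Method

### 3.1 The Hyper-Objective Is Almost Cubic on Segments

**Lemma 3.1.** On $\mathcal F_2(\kappa)$, the gradient $\nabla\varphi$ is $L_\varphi$-Lipschitz with $L_\varphi\asymp\kappa^{5/2}$. Moreover, let $\psi(t)=\varphi(x+te)$ with $\|e\|=1$. On $[-R,R]$, the function $\psi$ is a cubic polynomial plus a function with $\delta(R)$-Lipschitz derivative, where
$$\delta(R)\lesssim\begin{cases}\kappa+\kappa^4R&\text{on }\mathcal F_2,\\ \kappa+\kappa^{11/2}R^2&\text{on }\mathcal F_3,\\ \kappa^{11/2}R^2&\text{on }\mathcal J_3.\end{cases}$$

### 3.2 The Proposed Algorithm

For $0<\nu\le1/(2\kappa)$, it is known that
$$\|\nu^{-1}(\nabla\ell_\nu(x)-\nabla\ell_0(x))-\nabla\varphi(x)\|\lesssim\kappa^3\nu$$
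(Kwon et al., 2023, Lemma 3.1; Chen et al., 2026, Lemma 3.2). Here $\nabla\ell_\nu(x)$ equals $\nabla_x(g+\nu f)$ at the minimizer in $y$. We solve the two lower-level problems by Nesterov's method from $y=0$. This gives estimates $\hat\varphi(x)$ and $\hat\nabla\varphi(x)$ with errors at most $\zeta$ in
$$\mathcal O\big(\sqrt\kappa\,\log(\kappa(2+\|x\|)/\zeta)\big)\tag{1}$$
oracle calls.

Given a regularization parameter $\alpha$, set
$$R=\frac\epsilon\alpha,\quad E=\frac{\alpha R^2}{128},\quad L=2L_\varphi+4\alpha,\quad\theta=\sqrt{\frac\alpha L},\quad K=\Big\lceil\frac1\theta\log\frac3{\theta^2}\Big\rceil,\quad\zeta=\frac{\theta^3\min\{E,\epsilon\}}{256}.$$
The algorithm runs in epochs. Each epoch has a center $c$, and the first center is $0$. There are two subroutines.

- $\mathrm{Test}(w)$: if $\hat\varphi(w)\le\hat\varphi(c)-2E$, abandon the epoch and start a new one with center $w$.
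- $\mathrm{Probe}(x,w)$: if $w\ne x$, run Test on both points $x\pm R(w-x)/\|w-x\|$.

**Algorithm 1 (one epoch).**

1. Set $w_0=z_0=c$ and $G(x)=\hat\nabla\varphi(x)+2\alpha(x-c)$.
2. For $k=0,\dots,K-1$:
   - Set $x_k=(w_k+\theta z_k)/(1+\theta)$. Run $\mathrm{Probe}(x_k,c)$ and $\mathrm{Probe}(x_k,w_k)$.
   - Set $w_{k+1}=x_k-G(x_k)/L$ and $z_{k+1}=(1-\theta)z_k+\theta(x_k-G(x_k)/\alpha)$.
   - Run $\mathrm{Test}(w_{k+1})$.
3. Set $w^+=w_K-G(w_K)/L$. Run $\mathrm{Test}(w^+)$, then $\mathrm{Probe}(x_k,w^+)$ for all $k<K$.
4. Stop and output $w_K$.

### 3.3 Complexity Analysis

**Theorem 3.1 (Upper bounds).** Let $\kappa\ge2$ and $\epsilon\le1$. For a suitable $\alpha$, Algorithm 1 outputs an $\epsilon$-stationary point. Its number of oracle calls is at most $\mathcal O(\log^2(\kappa/\epsilon))$ times
$$\begin{cases}\kappa^{9/4}\epsilon^{-2}+\kappa^{11/4}\epsilon^{-7/4}&\text{on }\mathcal F_2(\kappa),\\ \kappa^{9/4}\epsilon^{-2}+\kappa^{8/3}\epsilon^{-5/3}&\text{on }\mathcal F_3(\kappa),\\ \kappa^{8/3}\epsilon^{-5/3}&\text{on }\mathcal J_3(\kappa).\end{cases}$$

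**Remark 3.1 (The exponent $9/4$).** On $\mathcal F_p$ at high accuracy, there are $\kappa\epsilon^{-2}$ epochs. Each has about $\kappa^{3/4}$ accelerated steps, and each step costs about $\kappa^{1/2}$ oracle calls.

## 4 Matching Lower Bounds

**The constructions.** Both instances nest three chains, one for each factor in Remark 3.1. A convex lower-level function that is quartic near the origin produces springs of stiffness $\kappa^{5/2}$ between upper-level coordinates. In the first instance, the nonconvexity comes from a term that is rough in $x$. In the second, it comes from two layers of the quartic function, and all terms are smooth.

**Theorem 4.1 (Lower bounds).** For every $p\ge2$ there is $c_p>0$ such that, for $\kappa\ge1/c_p$:

- (a) $N_\epsilon(\mathcal F_p(\kappa))\gtrsim\kappa^{9/4}\epsilon^{-2}$ whenever $\epsilon\le c_p\kappa^{-3/4}$.
- (b) $N_\epsilon(\mathcal J_p(\kappa))\gtrsim\kappa^{8/3}\epsilon^{-5/3}$ whenever $\epsilon\le c_p\kappa^{-1/2}$.

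We have $\mathcal J_p\subset\mathcal F_p$, and the bound in (b) exceeds that in (a) when $\epsilon>\kappa^{-5/4}$. Together with Theorem 3.1, this gives our main result.

**Corollary 4.2.** For $p\ge3$, $\kappa\ge1/c_p$ and $\epsilon\le c_p\kappa^{-1/2}$,
$$N_\epsilon(\mathcal F_p(\kappa))=\tilde\Theta\big(\kappa^{9/4}\epsilon^{-2}+\kappa^{8/3}\epsilon^{-5/3}\big),\qquad N_\epsilon(\mathcal J_p(\kappa))=\tilde\Theta\big(\kappa^{8/3}\epsilon^{-5/3}\big).$$
For large $\kappa$ and $\epsilon\le\kappa^{-2}$, we also have $N_\epsilon(\mathcal F_2(\kappa))=\tilde\Theta(\kappa^{9/4}\epsilon^{-2})$.

**Comparison to other lower bounds.** We use the zero-chain of Carmon et al. (2020) in (a), and the force profile $s^2(s-1)$ of Carmon et al. (2021) in (b). Stretching a nonconvex chain by quadratic blocks is due to Zhou (2026). Chen, Ji and Zhang (2026) nested such chains in bilevel problems, following Li et al. (2021). Their lower level is quadratic, which limits the curvature of $\varphi$ to $\kappa^2$. The scalar coupling in (a) resembles those of Pan and Yang (2026) and Wu et al. (2026).

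## 5 Conclusions and Future Works

Smoothness in the lower-level variable helps without noise, but in a different way. In the stochastic setting, each additional order improves the exponent of $\epsilon$. In the deterministic setting, the gain is in $\kappa$, and orders beyond three bring no further polynomial gain.

Our lower bounds concern deterministic algorithms. We do not prove matching bounds for $\epsilon\gg\kappa^{-1/2}$, or for $p=2$ and $\epsilon\gg\kappa^{-2}$. It would also be interesting to know how much noise the improvement can tolerate.

## A Proof of Lemma 3.1

Mollifying $f$ and $g$ preserves the convexity and smoothness conditions, and the hyper-objectives converge pointwise. Both conclusions pass to such limits. We may therefore assume $f,g\in C^\infty$.

Subscripts denote partial derivatives at $(x+te,y^*(x+te))$, with every $x$-slot applied to $e$. A dot denotes $d/dt$. Put
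$$P=g_{yy}^{-1},\quad S=g_{xyy},\quad\mathcal T=g_{yyy},\quad u=\dot y^*=-Pg_{xy},\quad v=-Pf_y.$$
Then $\|u\|,\|v\|\le\kappa$. Hence $f_{yy}$ and $\mathcal T$ have time derivatives $\mathcal O(\kappa)$. If $p\ge3$, so does $g_{yyyy}$.

**Third derivatives in flat directions.** If $\vartheta\ge0$ and $|\vartheta''|\le M$ on $\mathbb R$, then $\vartheta'(0)^2\le2M\vartheta(0)$ (Glaeser, 1963). Indeed, $\vartheta(0)+\vartheta'(0)\tau+M\tau^2/2\ge0$ for all $\tau$.

For unit vectors $a,h$, apply this to $\vartheta(\tau)=\nabla^2_{yy}g(x+te,y^*+\tau h)[Pa,Pa]$. Here $M\le\kappa^2$ and $\vartheta(0)=a^\top Pa\le\kappa$. Since $P\mathcal T[h]P$ is symmetric, we obtain
$$\|P\,\mathcal T[h]\,P\|\le\sqrt2\,\kappa^{3/2}\|h\|.\tag{2}$$
Say that a vector has *order $M$* if it equals $Pa$ with $\|a\|\lesssim M/\kappa$. Such a vector has norm $\mathcal O(M)$. By (2), vectors $w,w'$ of orders $M,M'$ satisfy
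$$\|\mathcal T[w,w']\|\lesssim\kappa^{-1/2}MM'.\tag{3}$$

**The second derivative.** Implicit differentiation gives
$$\dot u=-P(g_{xxy}+2Su+\mathcal T[u,u]),\qquad\dot v=-P(f_{xy}+f_{yy}u+Sv+\mathcal T[u,v]),\tag{4}$$
$$\psi''=\big(f_{xx}+2\langle f_{xy},u\rangle+\langle g_{xxy},v\rangle\big)+f_{yy}[u,u]+2S[u,v]+\mathcal T[u,u,v].\tag{5}$$
The vectors $u,v$ have order $\kappa$. By (3), $\dot u,\dot v$ have order $\kappa^{5/2}$, and $|\psi''|\lesssim\kappa^{5/2}$. This proves the bound on $L_\varphi$.

**The class $\mathcal J_3$.** Every derivative tensor of $f$ or $g$ in (5) has first time derivative $\mathcal O(\kappa)$ and second time derivative $\mathcal O(\kappa^{5/2})$. Multiplying (4) by $g_{yy}$ and differentiating shows, with (3), that $\ddot u,\ddot v$ have order $\kappa^4$. The largest terms in $\psi''''$ are of the types
$$\ddot{\mathcal T}[u,u,v],\quad\dot{\mathcal T}[\dot u,u,v],\quad\mathcal T[\dot u,\dot u,v],\quad\mathcal T[\ddot u,u,v].$$
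Each is $\mathcal O(\kappa^{11/2})$, so Taylor's theorem gives the claim.

**The class $\mathcal F_2$.** Let $S_0=S(0)$ and $|t|\le R$. The map $y\mapsto g_{xy}(x+te,y)-g_{xy}(x,y)$ is bounded by $R$, and its second derivative is bounded by $2$. A Taylor expansion with step $\sqrt R$ shows that its first derivative is $\mathcal O(\sqrt R)$. Adding the effect of the motion of $y^*$ gives
$$\|S-S_0\|\lesssim\sqrt R+\kappa R.$$
Define $\Lambda=f_{yy}[u,u]+2S_0[u,v]+\mathcal T[u,u,v]$. The bracket in (5) is $\mathcal O(\kappa)$, so
$$|\psi''-\Lambda|\lesssim\kappa+\kappa^2\sqrt R+\kappa^3R.\tag{6}$$
Let $A=f_{yy}u+S_0v+\mathcal T[u,v]$ and $B=2S_0u+\mathcal T[u,u]$. By (3), both are $\mathcal O(\kappa^{3/2})$, and their time derivatives are $\mathcal O(\kappa^3)$. Thus
$$\dot\Lambda=\dot f_{yy}[u,u]+\dot{\mathcal T}[u,u,v]+2\langle A,\dot u\rangle+\langle B,\dot v\rangle=\mathcal O(\kappa^4).$$
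Since $\kappa^2\sqrt R\le1+\kappa^4R$, we get $|\psi''-\Lambda(0)|\lesssim\kappa+\kappa^4R$, as required.

**The class $\mathcal F_3$.** By (4), $\dot u+PB$ and $\dot v+PA$ are $\mathcal O(\kappa+\kappa^2\|S-S_0\|)$. Therefore
$$\dot\Lambda=g_{yyyy}[u,u,u,v]-3\langle A,PB\rangle+\mathcal O\big(\kappa^3+\kappa^{7/2}\|S-S_0\|\big).$$
By (2), $\dot P=-P(S+\mathcal T[u])P=\mathcal O(\kappa^{5/2})$. So the first two terms have time derivatives $\mathcal O(\kappa^{11/2})$, and $|\dot\Lambda(t)-\dot\Lambda(0)|\lesssim\kappa^3+\kappa^{11/2}R$. With (6),
$$|\psi''(t)-\Lambda(0)-t\dot\Lambda(0)|\lesssim\kappa+\kappa^2\sqrt R+\kappa^3R+\kappa^{11/2}R^2.$$
For $\xi=\kappa^{9/4}R$, the right side equals $\kappa+\kappa^{7/8}\sqrt\xi+\kappa^{3/4}\xi+\kappa\xi^2\lesssim\kappa(1+\xi^2)$. ∎

## B Proof of Theorem 3.1

In the three cases, let $\alpha$ be a large constant times
$$\kappa+\kappa^2\sqrt\epsilon,\qquad\kappa+\kappa^{11/6}\epsilon^{2/3},\qquad\kappa^{11/6}\epsilon^{2/3},$$
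respectively. Then $\delta(R)\le\alpha/4$ and $L\asymp\kappa^{5/2}$. A restart decreases $\varphi(c)$ by at least $E$. A tested point that causes no restart satisfies $\varphi(w)>\varphi(c)-3E$.

**Probes certify convexity.** Let $\mathcal B$ be the ball of radius $R/4$ around $c$. Suppose that $x,w\in\mathcal B$, that $\varphi(w)\le\varphi(c)+2E$, and that $\mathrm{Probe}(x,w)$ causes no restart. We claim
$$\varphi(w)\ge\varphi(x)+\langle\nabla\varphi(x),w-x\rangle-\tfrac\alpha2\|w-x\|^2.\tag{7}$$
Let $d=\|w-x\|\in(0,R/2]$ and $\psi(t)=\varphi(x+t(w-x)/d)$. If (7) fails, then $\psi[0,0,d]<-\alpha/2$.

A second divided difference of a cubic depends only on the sum of its nodes. The remainder in Lemma 3.1 changes each such difference by at most $\delta(R)/2$. Hence $\psi[-R,d,R]<-\alpha/4$, which gives
$$\min\{\psi(-R),\psi(R)\}\le\psi(d)-\tfrac\alpha4(R^2-d^2)\le\varphi(c)-22E.$$
This forces a restart, a contradiction.

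**One accelerated step.** Let $h=\varphi+\alpha\|\cdot-c\|^2$. This function is $L/2$-smooth, so
$$h(x-G(x)/L)\le h(x)-\|G(x)\|^2/(2L)+\zeta^2/L.\tag{8}$$
For points of $\mathcal B$, (7) implies
$$h(w)\ge h(x)+\langle G(x),w-x\rangle+\tfrac\alpha2\|w-x\|^2-\zeta R.\tag{9}$$
Write $G_k=G(x_k)$. Expanding the update of $z_k$ and using $\theta(z_k-x_k)=x_k-w_k$ gives
$$\begin{aligned}\tfrac\alpha2\|z_{k+1}-w\|^2\le{}&(1-\theta)\big(\tfrac\alpha2\|z_k-w\|^2+\langle G_k,w_k-x_k\rangle\big)\\&+\theta\big(\tfrac\alpha2\|x_k-w\|^2+\langle G_k,w-x_k\rangle\big)+\|G_k\|^2/(2L).\end{aligned}$$
Define $V_k(w)=h(w_k)-h(w)+\frac\alpha2\|z_k-w\|^2$, and note that $\zeta R+\zeta^2/L\le\theta^3E$. If (9) holds for the pairs $(x_k,w_k)$ and $(x_k,w)$, adding (8) yields
$$V_{k+1}(w)\le(1-\theta)V_k(w)+\theta^3E.\tag{10}$$

**The iterates stay close.** We show by induction that, until a restart, $w_k,z_k\in\mathcal B$ and $V_k(c)\le\theta^2E$. This holds for $k=0$.

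If it holds for $k$, then $x_k\in\mathcal B$ and $\varphi(w_k)\le\varphi(c)+E$. The two probes justify (10) with $w=c$, so $V_{k+1}(c)\le\theta^2E$. If the test at $w_{k+1}$ causes no restart, then
$$\alpha\|w_{k+1}-c\|^2+\tfrac\alpha2\|z_{k+1}-c\|^2\le4E=\alpha R^2/32,$$
and both points lie in $\mathcal B$.

**The output is stationary.** Suppose an epoch finishes. By (8), $h(w^+)\le\varphi(c)+2E$. The test at $w^+$ then gives $\alpha\|w^+-c\|^2\le5E$, so $w^+\in\mathcal B$. It also gives $V_0(w^+)\le3E$.

The final probes justify (10) with $w=w^+$, and hence $V_K(w^+)\le2\theta^2E$. By (8), $\|G(w_K)\|^2\le6L\theta^2E\le\epsilon^2/16$. Therefore
$$\|\nabla\varphi(w_K)\|\le\epsilon/4+\zeta+2\alpha R/4\le\epsilon.$$

**Total complexity.** There are at most $1+1/E\lesssim\alpha\epsilon^{-2}$ epochs, each with $\mathcal O(K)$ evaluations. Every evaluated point is within $2R$ of $c$, or is one gradient step from $\mathcal B$. Also $\|\nabla\varphi(c)\|\le\sqrt{2L}$, because $\varphi(c)-\inf\varphi\le1$. So all evaluated points have norm polynomial in $\kappa/\epsilon$. By (1), the total cost is
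$$\mathcal O\big(\kappa^{7/4}\sqrt\alpha\,\epsilon^{-2}\log^2(\kappa/\epsilon)\big).$$
Substituting $\alpha$ completes the proof. ∎

## C Building Blocks for the Lower Bounds

### C.1 Zero-chains and normalization

Give every coordinate of $(x,y)$ a level in $\{1,2,\dots\}$. We call $(f,g)$ a *zero-chain* if, for every $i\ge2$, the partial derivatives of $f$ and $g$ at level $i$ vanish whenever all coordinates of level at least $i-1$ vanish.

**Lemma C.1.** Consider a zero-chain in $\mathcal F_p(\kappa)$ or $\mathcal J_p(\kappa)$. Suppose $\|\nabla\varphi(x)\|>\epsilon$ whenever a fixed $x$-coordinate of level $N$ vanishes. Then the class has complexity at least $N$.

*Proof.* This is the resisting oracle of Carmon et al. (2020). In large dimensions, take $\mathbf U,\mathbf V$ with orthonormal columns and consider
$$f(\mathbf U^\top x,\mathbf V^\top y),\qquad g(\mathbf U^\top x,\mathbf V^\top y)+\tfrac1{2\kappa}\|y-\mathbf V\mathbf V^\top y\|^2.$$
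This pair is in the same class, and its hyper-objective is $\varphi(\mathbf U^\top x)$. When query $i$ arrives, choose the columns of level $i$ orthogonal to all queries so far. Query $i$ is then supported on levels below $i$, and its answer involves only columns already chosen. Treat the output as one more query. ∎

Let $m$ be a large integer and $\gamma=m^{-2}$. Our instances will be $\Omega(\gamma)$-strongly convex, with the required smoothness constants and the initial gap all $\mathcal O(1)$. They depend on a parameter $\eta$, and their hyper-gradient has norm $\Omega(\eta)$ until the last level is reached. We divide $f$ and $g$ by a constant and choose $m\asymp\sqrt\kappa$ and $\eta\asymp\epsilon$ with suitable constants. Lemma C.1 then applies.

Call a function *regular* if its derivatives of each order $j\ge2$ are bounded by a constant depending only on $j$. A sum of uniformly regular functions of disjoint groups of variables is regular. So is $\sqrt{\ell^2+\|\cdot\|^2}$ for $\ell\ge1$.

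Fix two smooth nondecreasing functions.

- $\Psi$ vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$.
- $\sigma$ is odd, equals the identity on $[-2,2]$, and is eventually constant. It satisfies $\sigma'\le1$ and $|\sigma''|\le1$.

### C.2 A stiff response

For a vector $z$ and a scalar $w$, define the *cell*
$$\Gamma(z,w)=\frac{1+\gamma}2(\|z\|^2+w^2)-\sqrt{1+\|z\|^2+w^2}-\gamma^{3/2}w.$$
It is regular and $\gamma$-strongly convex. With $\varrho=\|z\|^2+w^2$,
$$\nabla\Gamma=k(\varrho)\,(z,w)-(0,\gamma^{3/2}),\qquad k(\varrho)=\gamma+1-(1+\varrho)^{-1/2}\in[\gamma,\gamma+\varrho/2].$$
The minimizer of $\Gamma(z,w)-\langle\xi,z\rangle$ is $(\xi,\gamma^{3/2})/k(\varrho)$, where $\varrho k(\varrho)^2=t^2+\gamma^3$ and $t=\|\xi\|$. Denote its last coordinate by $\mathsf w(t)\in(0,\sqrt\gamma]$. Differentiation gives
$$-\frac{\mathsf w'(t)}t=\frac{2\gamma^{3/2}k'}{k^2(k^2+2\varrho kk')}>0.\tag{11}$$
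For $t\le\gamma^{3/2}$ we have $\varrho\le2\gamma$. In that range, (11) is $\asymp\gamma^{-5/2}$ and $\mathsf w(t)\asymp\sqrt\gamma$.

### C.3 Links and springs

For $u\in\mathbb R^{n+1}$, let $D_nu$ be the vector of consecutive differences of
$$(u_0/\sqrt n,\ u_1,\dots,u_{n-1},\ u_n/\sqrt n).$$
The upper-level variable $x$ contains a sequence $s$ of *nodes*. Some pairs of consecutive nodes are joined by a *link*, which has $n-1$ inner coordinates of its own. Let $Dx$ collect $D_n$ applied to each link together with its two end nodes. Let $\mathcal Es$ collect the differences of the linked nodes.

The *spring module* is the lower-level function
$$\Gamma(z,w)+\tfrac\gamma2\|z'\|^2-\langle Dx,z+z'\rangle.$$
At its minimizer, $-w+\sqrt\gamma\sqrt{1+\|z'\|^2}$ equals
$$\Xi(t)=-\mathsf w(t)+\sqrt\gamma\sqrt{1+t^2/\gamma^2},\qquad t=\|Dx\|.$$
Put $A=\Xi'(t)/t>0$, extended continuously to $t=0$. Using (11) for small $t$ and the second summand for large $t$, we get
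$$A\asymp\gamma^{-5/2}\ \text{ if }t\le\gamma^{3/2},\qquad At\ge1/2\ \text{ if }t\ge\gamma^{3/2}.\tag{12}$$

**Delays.** An entry $\xi^+-\xi^-$ of $Dx$ contributes $\xi^-Z-\xi^+Z$ to the module, where $Z=z_i+z_i'$. We introduce new lower-level variables $l\in\mathbb R^m$ and replace $\xi^-Z$ by
$$\xi^-l_0+\tfrac12\|d\|^2,\qquad d=D_m(l_0,\dots,l_{m-1},Z).$$
For fixed $Z$, the map $l\mapsto d$ is a bijection, and $l_0=Z-\sqrt m\sum_jd_j$. Minimizing over $l$ therefore returns $\xi^-Z$ plus a function of $x$. So $\Xi$ is unchanged. Since $\|l\|^2\le4Z^2+4m^2\|d\|^2$, the module remains $\Omega(\gamma)$-strongly convex. It is also regular.

Along each link, assign consecutive levels in the order
$$x_{i-1},\ l_0,\ \dots,\ l_{m-1},\ (z_i,z_i'),\ x_i,$$
and give $w$ level one. The module and the upper-level term $-w+\sqrt\gamma\sqrt{1+\|z'\|^2}$ satisfy the zero-chain condition. Each link spans at least $nm$ levels.

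**Lemma C.2.** If $\Xi(\|Dx\|)+U(s)$ has gradient norm at most $G$ at $x$, then
$$\Big\|\frac A{n^2}\mathcal E^\top\mathcal Es+\nabla U(s)\Big\|\le2G,\qquad t\le\frac{\|\mathcal Es\|}n+\frac{nG}A.\tag{13}$$

*Proof.* Let $Is$ extend $s$ so that $DIs$ is constant on each link. Then $\|Is\|^2\le2\|s\|^2$ and $\langle DIh,Dx\rangle=\langle\mathcal Eh,\mathcal Es\rangle/n^2$. Applying $I^\top$ to the gradient gives the first bound.

The vector $x^\circ=x-Is$ vanishes at the nodes. Hence $Dx^\circ\perp DIs$ and $\|x^\circ\|\le n\|Dx^\circ\|$. Pairing the gradient with $x^\circ$ gives $A\|Dx^\circ\|\le nG$. Since $\|DIs\|=\|\mathcal Es\|/n$, the second bound follows. ∎

## D Proof of Theorem 4.1(a)

**The instance.** Set $r=\gamma\eta$, $T=\lfloor1/(2\eta r)\rfloor$ and $n=\lceil\gamma^{-3/4}\rceil$. The assumption on $\epsilon$ ensures $n\eta\le1$. The nodes are $a_1,b_1,\dots,a_T,b_T$, and each $a_j$ is linked to $b_j$. With $b_0=r$ and $\Phi(t)=1/(1+e^{-t})$, define
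$$U=\eta r\sum_{j=1}^T\big[\Psi(-b_{j-1}/r)\Phi(-a_j/r)-\Psi(b_{j-1}/r)\Phi(a_j/r)\big].$$
Then $|U|\le1/2$, $\|\nabla U\|\lesssim\gamma^{-1/2}$ and $\|\nabla^2U\|\lesssim\gamma^{-1}$. All partial derivatives of $U$ are nonpositive.

With a new scalar variable $o$, let
$$g=(\text{spring module})+\tfrac\gamma2o^2-\gamma\sigma(o)U,\qquad f=-w+\sqrt\gamma\sqrt{1+\|z'\|^2}+o.$$
The added lower-level terms are $\gamma/2$-strongly convex and are minimized at $o=U$. Thus $\varphi=\Xi(\|Dx\|)+U$, the initial gap is at most one, and $\|y^*(0)\|\le1$.

The conditions defining $\mathcal F_p$ involve at most two derivatives in $x$. All such derivatives of $\gamma\sigma(o)U$ are $\mathcal O(1)$, so the smoothness requirements hold.

Give $o$ and $a_1$ level one, and place $a_{j+1}$ right after $b_j$. Since $\Psi$ vanishes near zero, the pair is a zero-chain. The level of $b_T$ is at least $Tnm\asymp\gamma^{-9/4}\eta^{-2}$.

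**The gradient is large.** Suppose that $b_T=0$ and $G=\|\nabla\varphi\|\le c\eta$, for a small constant $c$. Adding the rows of $a_j$ and $b_j$ in (13) cancels the spring terms, so $\|\nabla_aU+\nabla_bU\|\le3G$. All entries have the same sign. Hence
$$\|\nabla U\|\le3G,\qquad A\|b-a\|\le5n^2G,\qquad At\le6nG<1/2.$$
By (12), $A\asymp\gamma^{-5/2}$. Thus $\|b-a\|\lesssim\gamma G$, which is at most $r$ for small $c$.

Let $j$ be the first index with $|b_j|<r$. Then $|b_{j-1}|\ge r$ and $|a_j|\le2r$, so $|\partial_{a_j}U|\ge\Phi'(2)\eta$. This contradicts $\|\nabla U\|\le3c\eta$. Lemma C.1 completes the proof. ∎

## E Proof of Theorem 4.1(b)

Fix a small absolute constant $\lambda$, and set
$$\rho=\Big(\frac\eta{\sqrt\gamma}\Big)^{1/3},\quad r=\rho\gamma^2,\quad\alpha=\frac{\rho^2}{\gamma^{3/2}},\quad T=\Big\lfloor\frac1{\rho^4\gamma^2}\Big\rfloor,\quad n=\Big\lceil\frac1{\rho\sqrt{\lambda\gamma}}\Big\rceil,\quad\ell=\frac1{\lambda\rho^2}.$$
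Then $\eta=\alpha r=\gamma^{-11/2}r^3$. The assumption on $\epsilon$ ensures $\rho\le\lambda^2$. Implied constants in Sections E.1 and E.3 do not depend on $\lambda$.

### E.1 A quartic potential

Take nodes $s_1,\dots,s_T$. Attach three cells to each node $s_j$, with offsets $c_i=0,r/2,r/2$. For each such cell $i$, put $\xi_i=s_j-c_i$, $d_i=r-c_i$ and $\bar v_i=\mathsf w(d_i)$. The *quartic module* is
$$\sum_i\big[\Gamma(u_i,v_i)-\xi_iu_i\big]+\Gamma(v-\bar v,o).$$
It is regular and $\gamma$-strongly convex. Let $Q(s)$ be the value of $-o$ at its minimizer.

**Lemma E.1.** We have $|Q|\le\sqrt\gamma$, and $s_j\partial_jQ\ge0$ whenever $|s_j|\ge r$. If $\|s\|_\infty\le r$, then there is $b\asymp1$ such that, with $\bar s=s/r$,
$$\partial_jQ(s)=b\eta\big[\bar s_j^2(\bar s_j-1)+\mathcal O(\rho)\big]\quad\text{for all }j.$$

*Proof.* At the minimizer, let $Z=\|v-\bar v\|^2+o^2$ and $\chi=k(Z)\ge\gamma$. Then $o=\gamma^{3/2}/\chi\le\sqrt\gamma$, and $(u_i,v_i)$ minimizes
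$$\Gamma(u,v)-\xi_iu+\tfrac\chi2(v-\bar v_i)^2.$$
Regard the solution of this problem as a function of independent variables $(\xi_i,\chi)$, and let $H\succeq\gamma I$ be its Hessian. The coordinate $v_i$ is even in $\xi_i$, and equals $\bar v_i$ when $|\xi_i|=d_i$. With $k,k'$ evaluated at $u_i^2+v_i^2$,
$$u_i=\frac{\xi_i}k,\qquad v_i=\frac{\gamma^{3/2}+\chi\bar v_i}{k+\chi}\in(0,\sqrt\gamma],$$
$$\partial_{\xi_i}v_i=-2M_i\xi_i,\qquad M_i=\frac{k'v_i}{k\det H}\in(0,\gamma^{-5/2}].$$
Consequently $v_i-\bar v_i=-\tilde M_i(\xi_i^2-d_i^2)$, where $\tilde M_i$ is the value of $M_i$ at an input between $|\xi_i|$ and $d_i$.

Also $\partial_\chi v_i=-(H^{-1})_{22}(v_i-\bar v_i)$, so $-2Z/\gamma\le\partial_\chi Z\le0$. Differentiating $\chi=k(Z)$ and $Q=-\gamma^{3/2}/\chi$ gives
$$\partial_{\xi_i}Q=C\,M_i\tilde M_i\,\xi_i(\xi_i^2-d_i^2),\qquad C=\frac{4\gamma^{3/2}k'(Z)}{\chi^2\big(1-k'(Z)\partial_\chi Z\big)}>0.$$
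If $|s_j|\ge r$, each of its three inputs has the sign of $s_j$ and satisfies $|\xi_i|\ge d_i$. This proves the sign claim.

Now let $\|s\|_\infty\le r$. Then $|v_i-\bar v_i|\le2\rho^2\gamma^{3/2}$, so $Z\le13\gamma$. It follows that $\chi\asymp\gamma$ and $C\asymp\gamma^{-1/2}$.

For all inputs of size at most $3r/2$, the point $(u_i,v_i)$ is within $\mathcal O(\rho\sqrt\gamma)$ of $(0,\mathsf w(0))$. On this set, each factor of $M_i$ varies by a relative amount $\mathcal O(\rho)$. Thus $M_i$ and $\tilde M_i$ both equal $M(1+\mathcal O(\rho))$ for a common $M\asymp\gamma^{-5/2}$. Finally, the three cells of a node give
$$\sum_i\xi_i(\xi_i^2-d_i^2)=s_j(s_j^2-r^2)+(2s_j-r)s_j(s_j-r)=3s_j^2(s_j-r).\qquad∎$$

### E.2 The instance

The potential $Q$ has range at most $\sqrt\gamma$. To use a constant initial gap, we concatenate $m$ blocks and activate one at a time.

Each block has nodes $s_1,\dots,s_T$, with all consecutive pairs linked. It has one more upper-level coordinate $\tau$, called its *clock*. Its lower-level function is the sum of its spring module, its quartic module, and
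$$\tfrac\gamma2\|\hat s\|^2-\langle s,\hat s\rangle+\tfrac\gamma2\hat\tau^2-\tau\hat\tau+\Gamma(z_0,\mathsf w(0)-\omega)-\tau z_0.$$
At the minimizer, $\hat s=s/\gamma$, $\hat\tau=\tau/\gamma$ and $\omega=W(|\tau|)$, where $W(t)=\mathsf w(0)-\mathsf w(t)$. By (11), $W$ is nondecreasing and
$$W(t)\asymp\min\{\gamma^{-5/2}t^2,\sqrt\gamma\}.\tag{14}$$
Let $g$ be the sum over the blocks. It is regular and $\Omega(\gamma)$-strongly convex.

For each block, define
$$B=-w-o-\sigma(\hat\tau)\sigma(\omega)-\tfrac{\lambda\alpha}{12}\big[r\gamma\,\sigma(\hat s_1)+\gamma^2\sigma(\hat s_T)\sigma(\hat\tau)\big],$$
$$N=\sqrt\gamma\Big(\sqrt{1+\|z'\|^2}+\sqrt{\ell^2+\|\hat s\|^2}\Big).$$
Now index the blocks by $i$. With $\pi_i=\Psi(|\hat\tau_i|)$, define the gates
$$a_i=1-\Psi\Big(8\pi_i^2+8\sum_{i'<i}(1-\pi_{i'})^2\Big).$$
For a large absolute constant $K$, let
$$f=\sum_{i=1}^m\Big[a_i\,\sigma(B_i)+N_i-K\sqrt\gamma\,\sigma(\hat\tau_i)^3\Big].$$

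**Membership in the class.** Each gate is a radial bump composed with a coordinatewise smooth map, so its derivatives have dimension-free bounds. The gates have disjoint supports. Hence $\sum_ia_i\sigma(B_i)$ is regular and $\mathcal O(1)$-Lipschitz. The other terms are regular, with total gradient norm $\mathcal O(\sqrt{m\gamma})$.

At the lower-level solution, $|B_i|\lesssim\sqrt\gamma$, so $\sigma(B_i)=B_i$. Each $N_i$ is smallest at $x=0$. The initial gap is therefore $\mathcal O(m\sqrt\gamma)=\mathcal O(1)$.

**The zero-chain property.** Measure every $v$-coordinate from its value in $\bar v$. A cell with offset $r/2$ has, at $s_j=0$, the solution $(\bar u,\mathsf w(r/2))$ for every $\chi$. Measure its $u$-coordinate from $\bar u$, and add $s_j\bar u$ to $g$. These changes do not affect $\varphi$. The bound $Z\le13\gamma$ now gives $\|y^*(0)\|^2\le14m\gamma\le1$.

Assign levels as follows.

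- In all blocks, $w$, $o$ and the $v$-coordinates of cells with offset zero have level one.
- A node shares its level with its copy $\hat s_j$ and its remaining cell variables. The first node of the first block has level one.
- The group $(\tau,\hat\tau,z_0,\omega)$ comes right after $s_T$, and the next block starts right after this group.

The partial derivatives of $g$ in any such group above level one vanish when that group and its neighbors vanish. In $f$, the term $\sigma(\hat s_1)$ of block $i>1$ is switched off when $\hat\tau_{i-1}=0$. The other terms involving $\hat s,\hat\tau,\omega,z'$ are products of variables at equal or adjacent levels, or have zero derivative in a coordinate when it vanishes.

So the pair is a zero-chain. The last clock has level at least
$$m(T-1)nm\asymp\gamma^{-7/2}\rho^{-5}=\gamma^{-8/3}\eta^{-5/3}.$$

### E.3 The gradient is large

Suppose that the last clock is zero and $G=\|\nabla\varphi\|\le\lambda^2\eta$. We derive a contradiction in five steps.

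**Step 1: one block is fully active.** Suppose $\gamma/2\le|\tau_i|\le\gamma$ for some $i$. The cubic term contributes at most $-\frac34K\gamma^{-1/2}$ to $\partial_{\tau_i}\varphi$. The function $-\sigma(\tau/\gamma)W(|\tau|)$ is nonincreasing. The derivatives of the gates and of the coupling with $s_T$ contribute $\mathcal O(\gamma^{-1/2})$. For large $K$, this contradicts the bound on $G$.

Thus every $\pi_i$ is locally constant and equals $0$ or $1$. Take the first block with $|\tau|<\gamma/2$. Near the current point, its gate equals one and all other gates vanish. In the variables of this block, $\varphi$ has the form required by Lemma C.2. We work in this block from now on.

**Step 2: the nodes are bounded.** The second term of $N$ has gradient $\beta s$, where
$$\beta=\lambda\alpha\big/\sqrt{1+\|s\|^2/(\gamma\ell)^2}.$$
Let $e_j=\operatorname{sign}(s_j)(|s_j|-r)_+$, and suppose $e\ne0$. We have
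$$\langle\mathcal Es,\mathcal Ee\rangle\ge0,\qquad\langle\nabla Q,e\rangle\ge0,\qquad\langle s,e\rangle\ge(r+\|e\|)\|e\|.$$
Pairing the first bound of (13) with $e$ gives
$$\beta(r+\|e\|)\le2G+\tfrac{\lambda\alpha}{12}(r+|\tau|)\le\tfrac{\lambda\alpha}{12}(2r+|\tau|).\tag{15}$$
Also $\|s\|\le r\sqrt T+\|e\|\le\gamma\ell+\|e\|$. If $\|e\|>\gamma\ell$, the left side of (15) is at least $\lambda\alpha\gamma\ell/3$, while the right side is at most $\lambda\alpha\gamma/4$. This is impossible.

Hence $\beta\ge\lambda\alpha/3$, and (15) gives $r+\|e\|\le r/2+|\tau|/4$. Whether or not $e=0$, we conclude
$$\|s\|_\infty\le\max\{r,|\tau|\}.$$

**Step 3: the clock has not started.** Dropping nonnegative terms from $-\partial_\tau\varphi$ gives
$$G\ge\gamma^{-1}W(|\tau|)+\tfrac{\lambda\alpha}{12}\,\gamma\,\sigma(s_T/\gamma).\tag{16}$$
Suppose $|\tau|\ge\lambda r$. Then $G$ and the absolute value of the last term are both at most $\alpha|\tau|$. By (14), however,
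$$\gamma^{-1}W(|\tau|)\gtrsim\min\{\gamma^{-7/2}\tau^2,\gamma^{-1/2}\}\ge\frac\lambda\rho\,\alpha|\tau|\ge\frac{\alpha|\tau|}\lambda.$$
This is impossible for small $\lambda$. So $|\tau|<\lambda r$ and $\|s\|_\infty\le r$. Now (16) gives $s_T\le12\lambda r$.

**Step 4: the springs are stiff.** We have $\|\mathcal Es\|/n\le2r\sqrt T/n\le\gamma^{3/2}/2$. If $t\ge\gamma^{3/2}$, the second bound of (13) gives $At\le2nG\le4\rho^2$, contrary to (12). Therefore $A\asymp\gamma^{-5/2}$, and $A/n^2=\lambda'\alpha$ with $\lambda'\asymp\lambda$.

**Step 5: some node is not at rest.** Divide the node equations in (13) by $\eta$ and apply Lemma E.1. For every $j$,
$$b\,\bar s_j^2(1-\bar s_j)+\lambda'\sum_{|j'-j|=1}(\bar s_{j'}-\bar s_j)+\frac\lambda{12}\mathbf 1_{j=1}=\mathcal O(\lambda|\bar s_j|+\lambda^2).\tag{17}$$
Thus every $\bar s_j$ is within $\mathcal O(\sqrt\lambda)$ of $0$ or of $1$. By Step 3, $\bar s_T$ is near $0$.

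Let $j$ be the first node near $0$. Either $j=1$, or its predecessor is near $1$. In both cases, the left side of (17) is at least $\min\{\lambda',\lambda/12\}-\mathcal O(\lambda^{3/2})$, while the right side is $\mathcal O(\lambda^{3/2})$. This is a contradiction for small $\lambda$.

Therefore $\|\nabla\varphi\|>\lambda^2\eta$ whenever the last clock is zero. Lemma C.1 completes the proof. ∎
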